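# Optimal Task Offloading with One Joint Task in Near-Quadratic Time, and Limits to Further Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**—In mobile-edge computing (MEC), a task at one wireless device (WD) may need results computed by other WDs. Yan, Bi, Zhang and Tao studied the case in which each WD runs a chain of tasks and one *joint task* needs the final outputs of all other WDs. To minimize a weighted sum of energy and time, they search the one-climb offloading decisions. There are $\Theta(M^2N^2)$ of these for two WDs with $M$ and $N$ tasks, and exponentially many as the number of WDs grows. We first solve their problem to additive error $2^{-b}$, including frequency and power control, in time $\tilde O(MN)$ for two WDs and $\tilde O(\sum_j n_j^2)$ for any number of WDs with $n_j$ tasks each. Here $\tilde O$ hides a polynomial in the bit precision $b$. We then bound the room that remains. Any smaller exponent for two WDs would give a truly subquadratic algorithm for 4SUM. Unconditionally, a WD that knows only its own parameters may have to retain about half of its one-climb decisions. Also unconditionally, Gibbs sampling from a random or all-local start can need exponential time under every cooling schedule. Finally, we allow $q$ WDs to have one joint task each, where no WD both supplies and receives results. This problem is solvable in time $2^q$ times a polynomial. It is strongly NP-hard, and under the Satisfiability Hypothesis $2^q$ cannot be replaced by $2^{q^{1-\delta}}$.

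## I. Introduction

MEC lets a WD with a weak processor and a small battery send tasks to a server at a nearby access point (AP). Offloading saves computation but costs transmission, so it must be decided together with the CPU frequencies and transmit powers. When tasks depend on each other, this gives a mixed-integer nonlinear program.

For a single chain of tasks, Zhang, Wen and Wu [2] derived the one-climb policy, under which execution moves to the server at most once. Yan, Bi, Zhang and Tao [1] introduced dependency between users and proved that this policy remains optimal. They solve a convex program for each candidate decision, and they choose candidates by enumeration or by Gibbs sampling. Later work [3] treats general single-user task graphs by reinforcement learning, without an optimality guarantee.

On the negative side, NP-hardness is known for scheduling on a server and a cloud [4], for general task graphs on two unbounded platforms [5], and for discrete time-cost tradeoffs [6]. These results use hard budgets or richer task graphs, and they do not apply to [1]. We know of no earlier polynomial-time algorithm or lower bound for the multi-user problem of [1], and of no exact two-user method that beats its enumeration.

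In this paper, we ask how far the results of [1] can be improved. Our contributions are the following.

- **Algorithms.** We solve the multi-user problem in time nearly linear in the *sum* of the WDs' numbers of one-climb decisions, where enumeration takes their *product* (Theorem 1). For two WDs we reach $\tilde O(MN)$, the square root of the search space in [1] (Theorem 2).
- **Limits for two WDs.** We embed 4SUM in instances with identical hardware, equal weights and constant channels (Theorem 3). The same example shows unconditionally that per-device pruning can improve on the one-climb policy by at most a factor of about two in the worst case (Corollary 5.1).
- **Limits of sampling.** On some instances with $J$ WDs, the sampler of [1], started randomly or from local execution, needs $\Omega(2^J/J)$ updates to find even a rough approximation (Theorem 4).
- **Several joint tasks.** With one level of dependency and $q$ receiving WDs, only the $q$ locations of the joint tasks need enumeration (Theorem 5). The problem is polynomial if all shared outputs have one size. It is strongly NP-hard with two sizes, and the dependence on $q$ is nearly optimal under the Satisfiability Hypothesis (Theorem 6).

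We use several existing ideas: Davenport–Schinzel sequences [7], Pfaffian bounds [8], meet-in-the-middle search [10], and partial minimization of submodular functions [11]. Submodularity has been applied to related continuous and mixed-integer problems in [12], [13].

Section II gives the model. Section III studies the cost of a fixed decision as a function of time, and Section IV optimizes the decisions. Section V proves the lower bounds for one joint task. Section VI treats several joint tasks, and Section VII concludes.

## II. System Model and Problem Formulation

There are $J$ WDs. WD $j$ has a chain of $n_j$ tasks, and $n=\sum_j n_j$. We set $a_{i,j}=1$ if its task $i$ runs at the edge and $a_{i,j}=0$ otherwise. The initial input starts at the WD, and the final output must end there. Data is transmitted whenever the location changes along the chain.

### A. Computing and Transmission

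As in [1], there are four kinds of activities.

- Local execution of workload $L$ takes a chosen time $\tau\ge L/f_{peak}$ and energy $\kappa L^3/\tau^2$.
- Edge execution takes time $L/f_c$, where $f_c>f_{peak}$.
- An upload of $O$ bits with channel gain $h$ takes a chosen time $\tau$ and energy $e(\tau)$, where
$$\tau\ge \frac{O}{W\log_2(1+P_{peak}h/\sigma^2)},\qquad e(\tau)=\frac{\sigma^2}{h}\,\tau\left(2^{O/(W\tau)}-1\right).\tag{1}$$
- A download with gain $g$ takes time $O/(W\log_2(1+P_0g/\sigma^2))$.

Edge execution and downloads cost the WD no energy. Gains are known and may differ between tasks. Activities do not compete for bandwidth or server cores. Zero workloads and data sizes are allowed, and they take no time or energy.

### B. Task Dependency Model

Each WD is either a *producer* or a *consumer*. Each of the $q$ consumers $v$ has one joint task $k_v$, which needs the final outputs of a nonempty set $\mathcal N(v)$ of producers. Every producer serves some consumer. The model of [1] is the case $q=1$.

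Let $t_u$ be the time at which the final output of producer $u$ is at the AP. If its last task is local, this requires a final upload. Let $D_{uv}$ be the time to download that output to $v$, and let $R_v$ be the total duration of the activities of $v$ before task $k_v$. The joint task starts at
$$t_v=\max\Big\{R_v,\ \max_{u\in\mathcal N(v)}\big[t_u+(1-a_{k_v,v})D_{uv}\big]\Big\}.\tag{2}$$

The completion time $T_v$ of a consumer is $t_v$ plus its remaining durations. The completion time $T_u$ of a producer is the sum of its durations, excluding the final upload. The energy $E_j$ includes all local executions and uploads of WD $j$.

### C. Problem Formulation

The goal is to choose the decision $\mathbf a$ and the durations so as to solve
$$\text{(P)}\qquad \mathrm{OPT}=\min\ \sum_{j=1}^J\big(\beta_j^EE_j+\beta_j^TT_j\big).$$
Here $\beta_j^E=1-\beta_j^T$ and $0\le\beta_j^T<1$, with $\beta_j^T>0$ for consumers. Let $\varphi(\mathbf a)$ be the optimum for a fixed decision.

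All input numbers are multiples of $2^{-b}$ in $[0,2^b]$, the physical constants and gains are positive, and $n\le2^b$. To *solve* (P) is to output a decision and feasible rational durations of cost at most $\mathrm{OPT}+2^{-b}$. Higher accuracy is obtained by increasing $b$. The notation $\tilde O$ hides a fixed polynomial in $b$, which includes the cost of arithmetic.

**Lemma 2.1 (one-climb policy [1]):** In some optimal solution, the offloaded tasks of each WD form an interval, possibly empty.

*Proof:* The exchange argument of [1] applies for every $q$. Move to the edge all local tasks that lie between two offloaded tasks of the same WD. This adds no transmission, lengthens no execution and adds no energy. ∎

From now on, we optimize over one-climb decisions only.

## III. Cost Curves under Fixed Offloading Decision

### A. Rounding the Problem

Let $c$ be a sufficiently large integer constant, and put $d=cb$ and $\gamma=2^{-d}$. Write the energy in (1) as $\alpha\tau(e^{\xi/\tau}-1)$. We make three changes:

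1. Round all fixed durations and all minimum upload durations up to multiples of $\gamma$.
2. Round each $\xi$ down to a multiple of $\gamma$.
3. Replace the exponential by $X(u)=\sum_{i=0}^d u^i/i!$.

The new upload energy is $\alpha\sum_{i=1}^d\xi^i\tau^{1-i}/i!$, which is convex and nonincreasing in $\tau$.

For feasible $\tau$, we have $u=\xi/\tau\le3b+1$. The second change therefore alters an energy by at most $\alpha\gamma e^u$, and the third by at most $\alpha\xi e^u u^d/d!$. The first alters each completion time by $O(n\gamma)$. The total error is $2^{O(b)}\gamma$, with an implied constant independent of $c$.

Durations that are feasible after rounding are also feasible for (P). Hence it suffices to solve the rounded problem with error $O(n^2\gamma)$. All our algorithms work on the rounded problem.

Choose a power of two $t_{\max}=2^{O(b)}$, at least 1, that exceeds $2^b$ times the cost of every decision at peak frequency and power. Consumers have $\beta^T\ge2^{-b}$, so all times $t_j$ in peak schedules and in optimal schedules are at most $t_{\max}$. We use the grid
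$$\Gamma=\gamma\mathbb Z\cap[-t_{\max},t_{\max}].$$
The grid is exponentially large and is never listed.

### B. Curves and Their Envelopes

A *curve* is a function
$$F(t)=\min\Big\{c_0+c_1t+\mathbf c^\top\mathbf x+\sum_i e_i(x_i):\ A\mathbf x\le\mathbf p+t\mathbf p'\Big\}\tag{3}$$
with $O(1)$ variables and constraints and with rational data of $O(b)$ bits. Each $e_i(x)$ is zero, $\alpha/x^2$, or $\alpha x(X(\xi/x)-1)$, where $\alpha,\xi>0$. In the last two cases the constraints include a positive lower bound on $x_i$. We require the minimum to be attained when the program is feasible, and we set $F(t)=\infty$ otherwise. Every curve is convex.

By convexity, the local tasks of a producer can share one frequency. So can the local tasks of a consumer before its joint task, and those from the joint task onward (cf. [1, Proposition 3.1]). A one-climb decision thus has $O(1)$ variable durations, and it defines a curve:

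- For a producer $u$, $F(t)$ is its least cost subject to $t_u\le t$.
- For a consumer $v$, $F(t)$ is its least cost when the joint task starts at time $t\ge R_v$.

With prefix sums, each curve is written down in time $\tilde O(1)$. Increasing $t$ by at most $\gamma$ increases either kind of curve by at most $\gamma$.

Real quantifier elimination and cylindrical decomposition in a fixed number of variables take time polynomial in the number, degrees and bit lengths of the polynomials [9]. So in time $\tilde O(1)$ we can find the domain of a curve, find the set where one curve is below another, or compute a value and a minimizer to $\mathrm{poly}(b)$ bits. Rounding the durations of a minimizer upward by $O(\gamma)$ gives rational durations, feasible for (P), at an extra cost of $O(\gamma)$ per WD. It therefore remains to select curves and times.

The curves have growing degree, and their obvious crossing bound grows with $b$. The next lemma removes that growth.

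**Lemma 3.1:** For any two curves $F$ and $G$, the set $\{t:F(t)<G(t)\}$ is a union of $O(1)$ intervals, with a constant independent of $b$.

*Proof:* See Appendix A. ∎

**Lemma 3.2:** Given $m\le2^{O(b)}$ curves, we can partition $\Gamma$ into $\tilde O(m)$ intervals in time $\tilde O(m)$. Each interval is labeled by a curve that is minimal throughout it, and that is either finite throughout or infinite throughout.

*Proof:* Label each grid point by the least index of a minimal curve. For $i<i'$, label $i'$ occurs only inside $\{F_{i'}<F_i\}$, and label $i$ occurs only outside it. By Lemma 3.1, any two labels alternate $O(1)$ times.

A sequence over $m$ symbols with bounded alternation and no equal neighbors has length $O(m\log 2m)$ [7]. This bounds the number of intervals for every subfamily.

Compute the partitions for two halves of the family recursively and overlay them. Compare the two labels on each cell, and merge equal neighbors. This takes time $\tilde O(m)$ in total. Finally, split each interval at the ends of its label's domain. ∎

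**Lemma 3.3:** In time $\tilde O(1)$, the grid points in the domain of a curve $F$ can be divided into $\tilde O(1)$ intervals, each with a polynomial that is within $\gamma$ of $F$ at those points. The degrees and the bit lengths of the dyadic coefficients are $\mathrm{poly}(b)$.

*Proof:* See Appendix B. ∎

**Proposition 3.1:** Let $\mathcal F_1,\dots,\mathcal F_r$ be nonempty families with $m\le 2^{O(b)}$ curves in total. In time $\tilde O(m)$, we can find a point and one curve per family that attain
$$\min_{t\in\Gamma}\ \sum_{j=1}^r\ \min_{F\in\mathcal F_j}F(t)$$
within $2r\gamma$, or report that this value is infinite.

*Proof:* Apply Lemma 3.2 to each family and Lemma 3.3 to each label. There are $\tilde O(m)$ breakpoints in total. Sweep through them in order, maintaining the sum of the current polynomials and the number of families whose value is infinite.

A breakpoint changes one summand, so an update takes time $\tilde O(1)$. Between breakpoints, the grid minimum of the sum lies at an endpoint or next to a real root of its derivative. It is therefore found in time $\tilde O(1)$. The sum has error at most $r\gamma$ at each grid point, which proves the claim. ∎

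## IV. Optimization of Offloading Decision

### A. Any Number of WDs

**Theorem 1:** For $q=1$, Problem (P) can be solved deterministically in time $\tilde O(\sum_j n_j^2)$.

*Proof:* Try both locations $a\in\{0,1\}$ of the joint task. For the consumer $v$, take the curves of all one-climb decisions consistent with $a$. For each producer $u$, take the shifted curves $F(t-(1-a)D_{uv})$ of all its one-climb decisions.

By (2), once $a$ and the start time $t$ are fixed, the WDs can be optimized separately. The optimum is therefore the minimum over $a$ and $t$ of the sum of the $J$ lower envelopes. Rounding $t$ up to $\Gamma$ costs at most $\gamma$. There are $O(\sum_jn_j^2)$ curves, so Proposition 3.1 completes the proof. ∎

### B. Two WDs

For two WDs we can avoid listing the decisions of the longer chain. We pair the two upload positions with each other, and likewise the two download positions.

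**Theorem 2:** For two WDs with $M$ and $N$ tasks, Problem (P) can be solved deterministically in time $\tilde O(MN)$.

*Proof:* Let WD1 be the producer and WD2 the consumer, with joint task $k$.

We first divide the intervals $[s,e]$ of a chain into blocks. For a range $[l,r]$ with middle task $p$, one block consists of all intervals with $s\in[l,p]$ and $e\in[p,r]$. We then recurse on $[l,p-1]$ and $[p+1,r]$. Each block is a product $\mathcal S\times\mathcal T$, and for $M$ tasks the sum of $|\mathcal S|+|\mathcal T|$ over the blocks is $O(M\log 2M)$.

Within a block, call the activities up to and including task $p$ the *first half*, and the rest the *second half*. The first half depends only on $s$, and the second only on $e$. The all-local decision forms one more block, with an empty second half.

Fix one block for each WD. By (2), $T_2$ is the sum of the durations of WD2 plus $\max\{0,\Delta\}$, where
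$$\Delta=t_1+(1-a_{k,2})D_{12}-R_2.$$
Assign the download term to the half that contains task $k$, since that half determines $a_{k,2}$. The objective becomes
$$C_1+C_2+\beta_2^T\max\{0,\Delta_1+\Delta_2\}.$$
Here the cost $C_1$ and the affine term $\Delta_1$ involve only the two first halves, and $C_2,\Delta_2$ involve only the two second halves. Define
$$F_{s,s'}(t)=\min\{C_1+\beta_2^Tz:\ z\ge0,\ \Delta_1-z\le t\},$$
$$G_{e,e'}(t)=\min\{C_2:\ \Delta_2\le-t\}.$$

Both minima are attained when feasible. Indeed, $z$ and the durations of WD2 have positive cost coefficients, and once they are bounded, the constraint bounds the variable durations of WD1. So both functions are curves.

Any feasible choice has $z\ge\max\{0,\Delta_1+\Delta_2\}$. Conversely, $t=-\Delta_2$ permits equality. The optimum for these two blocks is therefore
$$\min_t\Big[\min_{s,s'}F_{s,s'}(t)+\min_{e,e'}G_{e,e'}(t)\Big].$$
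At an overall optimum, $|\Delta_2|\le t_{\max}$. Rounding $t$ down to $\Gamma$ does not increase $G$, and it increases $F$ by at most $\gamma$.

Apply Proposition 3.1 to each pair of blocks and keep the best result. The total number of curves is
$$\sum\big(|\mathcal S||\mathcal S'|+|\mathcal T||\mathcal T'|\big)=O(MN\log 2M\log 2N).\qquad∎$$

## V. Lower Bounds for One Joint Task

### A. The Quadratic Barrier

In 4SUM we are given four sets of $m$ integers in $[1,K]$. We must decide whether one element can be taken from each so that $z_1+z_2=z_3+z_4$. The 3SUM hypothesis was recently refuted [16], as was its analogue for every odd number of sets [17]. To our knowledge, no $m^{2-\delta}\,\mathrm{polylog}\,K$ algorithm is known for 4SUM. The following theorem is a reduction and assumes no hypothesis.

**Theorem 3:** Suppose that for some $0<\delta<1$, the two-WD problem can be solved in time $\tilde O((M+N)^{2-\delta})$. Then 4SUM can be solved in time $m^{2-\delta}\,\mathrm{polylog}\,K$. This holds even if the algorithm handles only instances in which all weights are $1/2$ and all channel gains are equal.

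*Proof:* We may assume that $K$ is a power of two. Put $\Lambda=64K$ and $H=2\Lambda K$, and set
$$f_{peak}=1,\quad f_c=2,\quad\kappa=1/\Lambda,\quad W=\sigma^2=1,\quad P_0=P_{peak}=1/(64H).$$
All gains are $64H$. The downlink rate and the peak uplink rate are then both 1. We work with twice the objective, which is $E_1+E_2+T_1+T_2$.

*Construction.* Give the first two sets to WD1 and the other two to WD2, and put $\omega_1=3$, $\omega_2=1$. For WD $j$, write its sets as $z_1<\dots<z_m$ and $z'_1>\dots>z'_m$. Its chain has $m$ front tasks, one central task and $m$ back tasks. WD2 has one more task at the end, which has zero workload and is the joint task. The workloads and data sizes are as follows.

- Front tasks $1,\dots,i$ have total workload $\omega_j\Lambda z_i$.
- Back tasks $i,\dots,m$ have total workload $\omega_j\Lambda z'_i$.
- The central task brings the total workload to $16H$ for WD1 and $40H$ for WD2. Its workload is at least $13H$.
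- The output of front task $i$ has size $H-(2+\omega_j\Lambda/2)z_i$.
- The input of back task $i$ has size $H-(2+\omega_j\Lambda/2)z'_i$.
- The initial inputs, the outputs of the last back tasks and the output of the joint task have size $6H$.

All sizes are positive, and $b=O(\log K)$.

Call a WD's decision *regular* if it offloads exactly the tasks strictly between some front task $i$ and some back task $i'$. In that case put $Z_j=z_i+z'_{i'}$.

*Irregular decisions.* Computation alone gives $T_1\ge8H$ and $T_2\ge20H$. An irregular one-climb decision runs the central task locally, or offloads the first task, or offloads the last back task. Each possibility adds at least $6H$ to the bound for that WD. The doubled cost is then at least $34H$.

*Regular decisions.* At peak frequency and power, WD $j$ runs workload $\omega_j\Lambda Z_j$ locally. This takes energy $\omega_jZ_j$, and it takes $\omega_j\Lambda Z_j/2$ more time than at the edge. Its upload and download together take $2H-(2+\omega_j\Lambda/2)Z_j$. Hence
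$$T_1=10H-2Z_1,\qquad t_1+D_{12}=22H-2Z_1,\qquad R_2=22H-2Z_2.$$
The upload energy is at most $8HP_{peak}=1/8$. Apart from it, the doubled cost is
$$3Z_1+Z_2+(10H-2Z_1)+22H-2\min\{Z_1,Z_2\}=32H+|Z_1-Z_2|.$$

Now allow arbitrary durations. Upload energy is nonnegative, and slower uploads reduce no completion time. By convexity, lengthening a WD's local executions by a total of $x$ saves at most $2x/\Lambda$ energy.

For WD1 this also adds $x$ to $T_1$, so it gains nothing. For WD2 it adds at least $\max\{0,x-4K\}$ to $T_2$, because WD2 waits at most $4K$ in the peak schedule. Its net gain is at most $8K/\Lambda=1/8$. Thus every pair of regular decisions satisfies
$$\big|\,2\varphi(\mathbf a)-32H-|Z_1-Z_2|\,\big|\le1/8.\tag{4}$$

If the 4SUM instance has a solution, then $2\,\mathrm{OPT}\le32H+1/8$. Otherwise $2\,\mathrm{OPT}\ge32H+7/8$. Solving (P) and evaluating the returned cost distinguishes these cases, and $M+N=4m+3$. ∎

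The one-climb policy gives each WD a list of $M(M+1)/2+1$ decisions that suffices for every partner. The same example shows that knowledge of the WD's own parameters cannot shorten this list by much.

**Corollary 5.1:** For every odd $M\ge3$, there is a producer with $M$ tasks and $(M-1)^2/4$ decisions such that each is its only optimal one-climb decision for some consumer with four tasks.

*Proof:* Put $m=(M-1)/2$ and fix a power of two $K\ge m^2$. Give WD1 the sets $\{1,\dots,m\}$ and $\{m,2m,\dots,m^2\}$. Its $m^2$ regular decisions have distinct sums $Z_1=i+i'm$.

The derivation of (4) does not require the WDs to have sets of the same size. Give WD2 the sets $\{i\}$ and $\{i'm\}$. By (4) and the bound for irregular decisions, an optimal one-climb decision must have $Z_1=i+i'm$. ∎

### B. The Gibbs Sampling Algorithm

The sampler of [1] updates the WDs in a fixed cyclic order. An update chooses among the WD's one-climb decisions that differ from the current one in at most one entry. The probabilities are proportional to $\exp(-\varphi/T)$, where $T>0$ is the temperature.

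**Theorem 4:** For all integers $J\ge3$ and $\rho\ge3$, there is an instance with $J$ WDs, $q=1$, one task per WD and $f_c/f_{peak}=\rho$ for which the following holds. Start the sampler from the all-local decision or a uniformly random one, and use any temperatures, even adaptively chosen. With probability at least $1-(S+1)J\,2^{1-J}$, every decision visited in the first $S$ updates costs at least $(\rho/2)\,\mathrm{OPT}$.

*Proof:* Let $m=J-1$, and let $\theta\le1/(\rho(2m+1))$ be a power of two. Set $f_c=\rho$ and $\kappa=\theta/2$, and set all other physical constants and gains to 1. Each producer has workload 1, input size $\theta$, output size 0 and $\beta^T=0$. The consumer has zero workload and data, and $\beta^T=1/2$.

Offloading all producers at peak power costs $(\theta+1/\rho)/2+m\theta\le1/\rho$. If some producer is local, the joint task starts no earlier than time 1, and the cost is at least $1/2$.

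Consider an update of producer $u$ while another producer is local. Offloading $u$ takes energy at least $\theta\ln2$, whatever its power. Local execution at peak frequency takes the smaller energy $\theta/2$ and does not delay the joint task. So $u$ is offloaded with probability $p\le1/2$ at every temperature.

Implement each update with an independent uniform $\zeta\in[0,1]$, offloading when $\zeta<p$. Call the draw *heads* if $\zeta<1/2$. For either initialization, we can also assign independent fair initial coins so that every initially offloaded producer has heads.

Up to and including the first time that at most one producer is local, every offloaded producer has heads as its latest coin. At that time, at most one of the $m$ latest coins is tails. At any fixed time, this event has probability $(m+1)2^{-m}$. A union bound over times $0,\dots,S$ finishes the proof. ∎

These instances have $2^J$ decisions, so the sampler saves at most a factor $O(J)$ over exhaustive search. Theorem 1 solves them in time $\tilde O(J)$. For the speed ratio $\rho=100$ used in the simulations of [1], the sampler's cost stays at least 50 times the optimum for exponentially many updates, with high probability.

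## VI. The Multi-consumer Scenario

We now allow any number of consumers, with arbitrarily overlapping sets of producers. Call a consumer *mixed* if the final outputs of its producers do not all have the same size.

**Theorem 5:** If $q'\le q$ consumers are mixed, then (P) can be solved deterministically in time $2^{q'}\mathrm{poly}(n,b)$.

*Proof:* We use two published results.

- A sum of convex functions of single variables and of differences of two variables can be minimized over the integer points of a box. The number of operations and evaluations is polynomial in the number of terms and the logarithms of the side lengths [14].
- A rational-valued function $\psi$ on a product of finite chains is *submodular* if $\psi(\mathbf i\wedge\mathbf i')+\psi(\mathbf i\vee\mathbf i')\le\psi(\mathbf i)+\psi(\mathbf i')$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Such a function can be minimized with a number of operations and evaluations polynomial in the total length of the chains. This is the ring-family case of [15].

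*Reduction to one time per WD.* Enumerate the locations of the joint tasks of the mixed consumers. For a mixed consumer $v$, keep the curves consistent with its location, and put $D'_{uv}=(1-a_{k_v,v})D_{uv}$.

For any other consumer, all $D_{uv}$ equal some $D_v$. Keep all its decisions, replace each curve by $F(t+(1-a_{k_v,v})D_v)$, and put $D'_{uv}=0$. Its time variable then denotes a time by which all the required outputs are at the AP.

Let $\Phi_j$ be the lower envelope of the curves of WD $j$. We must solve
$$\min\sum_j\Phi_j(t_j)\quad\text{s.t.}\quad t_u+D'_{uv}\le t_v\quad\text{for all }v\text{ and }u\in\mathcal N(v).\tag{5}$$
Each $D'_{uv}$ is a multiple of $\gamma$. Rounding all times up to $\Gamma$ therefore preserves the constraints, and it costs at most $q\gamma$. Lemma 3.2 divides the grid points where $\Phi_j$ is finite into ordered intervals $I_{j,1}<\dots<I_{j,m_j}$, with $m_j=\tilde O(n_j^2)$. On each interval, $\Phi_j$ is convex.

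*Rational values.* Let $\hat\Phi_j(t)$ be a deterministically computed dyadic approximation of $\Phi_j(t)+\gamma t^2/t_{\max}^2$, with error at most $\gamma^3/(2t_{\max}^2)$. The quadratic term has second difference $2\gamma^3/t_{\max}^2$ on the grid, which covers the approximation errors. Thus $\hat\Phi_j$ is discretely convex on each $I_{j,i}$ and is within $2\gamma$ of $\Phi_j$. Define
$$\Psi(\mathbf t)=\sum_j\hat\Phi_j(t_j)+C\sum_v\sum_{u\in\mathcal N(v)}\max\{0,\ t_u+D'_{uv}-t_v\}.$$
Choose $C=2^{O(b)}$ so that $C\gamma$ exceeds the range of the first sum. Problem (5) has a feasible grid point, so every grid minimizer of $\Psi$ is feasible.

*Choosing the intervals.* Every function of one variable satisfies the submodular inequality with equality. A convex function of a difference is submodular. Hence $\Psi$ is submodular, although it need not be convex. Put
$$\psi(\mathbf i)=\min\{\Psi(\mathbf t):\ t_j\in I_{j,i_j}\text{ for all }j\}.$$
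All terms of $\Psi$ are convex on this box, so [14] evaluates $\psi$ exactly in polynomial time.

Let $\mathbf t$ and $\mathbf t'$ attain $\psi(\mathbf i)$ and $\psi(\mathbf i')$. Since the intervals are ordered, $\mathbf t\wedge\mathbf t'$ lies in box $\mathbf i\wedge\mathbf i'$, and $\mathbf t\vee\mathbf t'$ lies in box $\mathbf i\vee\mathbf i'$. Therefore
$$\psi(\mathbf i\wedge\mathbf i')+\psi(\mathbf i\vee\mathbf i')\le\Psi(\mathbf t\wedge\mathbf t')+\Psi(\mathbf t\vee\mathbf t')\le\psi(\mathbf i)+\psi(\mathbf i').$$
So [15] minimizes $\psi$ in polynomial time. The labels of the chosen intervals give the decisions, and the total error is $O(J\gamma)$. ∎

The remaining enumeration reflects real hardness. The Satisfiability Hypothesis of Stearns and Hunt [18] states that for no $\delta>0$ can 3SAT formulas of size $s$ be decided in time $2^{O(s^{1-\delta})}$. It is not contradicted by the recent refutation of the Exponential Time Hypothesis; see [19].

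**Theorem 6:** Solving (P) is strongly NP-hard. This holds even if every WD has one task, all weights are $1/2$, every consumer has two producers, and the producers' outputs have only two sizes. Under the Satisfiability Hypothesis, these instances cannot be solved in time $2^{q^{1-\delta}}\mathrm{poly}(n,b)$ for any $\delta>0$.

*Proof:* We reduce from finding the independence number $\alpha(G)$ of a graph $G=(\mathcal V,\mathcal E)$. Set $f_{peak}=W=\sigma^2=1$ and $f_c=2$. Let $\kappa=P_0=P_{peak}$ be the largest power of two that is at most $1/(16|\mathcal V|)$. A WD has *rate* $r$ if all its gains are $(2^r-1)/P_0$.

For each vertex $i$, we create two producers and one consumer. For each edge $ij$, oriented arbitrarily, we create one consumer.

| WD | Workload | Own input | Output | Rate | Producers needed |
|---|---|---|---|---|---|
| Producer $A_i$ | 0 | 0 | 4 | 4 | none |
| Producer $B_i$ | 1 | 1 | 2 | 2 | none |
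| Consumer of vertex $i$ | 0 | 0 | 4 | 2 | $A_i,B_i$ |
| Consumer of edge $ij$ | 0 | 0 | 3 | 1 | $A_i,B_j$ |

Peak frequency and power minimize all times, and they use total energy at most $2|\mathcal V|(\kappa+P_{peak})\le1/4$. Thus $2\,\mathrm{OPT}\in[S^*,S^*+1/4]$, where $S^*$ is the least value of $\sum_jT_j$ over peak schedules.

Let $x_i,y_i\in\{0,1\}$ indicate that $A_i$ and $B_i$, respectively, run locally. Then
$$t_{A_i}=x_i,\quad T_{A_i}=1-x_i,\qquad t_{B_i}=1+y_i,\quad T_{B_i}=2-y_i.$$

The consumer of vertex $i$ finishes at $2+\max\{x_i,y_i\}$ if it runs locally, and at $3+y_i$ if it offloads. Local execution is never worse. The three WDs of vertex $i$ therefore contribute $5-x_iy_i$.

The consumer of edge $ij$ finishes at $\max\{4+x_i,\,3+y_j\}=4+x_i$ if it runs locally, and at $4+y_j$ if it offloads. Its better choice gives $4+x_iy_j$. Hence
$$S^*=5|\mathcal V|+4|\mathcal E|+\min_{\mathbf x,\mathbf y}\Big[\sum_{ij\in\mathcal E}x_iy_j-\sum_{i\in\mathcal V}x_iy_i\Big].$$

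Let $I=\{i:x_i=y_i=1\}$, and let $e(I)$ count the edges inside $I$. The bracket is at least $e(I)-|I|$. This is at least $-\alpha(G)$, because deleting one endpoint of each such edge leaves an independent set. Equality holds when $\mathbf x=\mathbf y$ indicates a maximum independent set.

So $S^*=5|\mathcal V|+4|\mathcal E|-\alpha(G)$, and solving (P) determines $\alpha(G)$. Since $b=O(\log|\mathcal V|)$, the hardness is strong.

Finally, $q=|\mathcal V|+|\mathcal E|$. The standard reduction from 3SAT to vertex cover [20] turns a formula of size $s$ into a graph with $O(s)$ vertices and edges. A minimum vertex cover has size $|\mathcal V|-\alpha(G)$, which gives the second claim. ∎

## VII. Conclusions and Future Works

The problem of [1] can be solved in near-quadratic time for any number of WDs, although its Gibbs sampler can need exponential time. A smaller exponent would also speed up 4SUM. With several consumers, only the locations of joint tasks that receive outputs of different sizes need enumeration, and those locations already make the problem NP-hard.

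Three limitations remain. First, the bounds against all algorithms are conditional; only Corollary 5.1 and Theorem 4 are unconditional lower bounds. Second, Theorem 3 concerns two chains of comparable length. It does not show that $MN$ is optimal for very unequal chains, or that $\sum_jn_j^2$ is optimal when $J$ grows. Third, the polynomial in $b$ is large, and we have not implemented the algorithms. A practical envelope method would be useful, as would an extension to WDs that both supply and receive results.

## Appendix A: Proof of Lemma 3.1

We use Khovanskii's theorem [8]. Let $\phi_1,\dots,\phi_\ell$ be analytic on $\mathbb R^r$. Suppose that each partial derivative of $\phi_i$ is a polynomial of degree at most $D$ in the variables and $\phi_1,\dots,\phi_i$. Consider the common zero set of any polynomials of degree at most $D$ in the variables and the $\phi_i$. Its number of connected components is bounded by a function of $r$, $\ell$ and $D$ alone.

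The domains of $F$ and $G$ are intervals, so $\mathrm{dom}F\setminus\mathrm{dom}G$ has at most two components. It remains to consider points where both curves are finite.

The programs (3) are convex and differentiable, have linear constraints, and attain their minima. The Karush–Kuhn–Tucker conditions are therefore necessary and sufficient. The set we need is the projection onto $t$ of the set defined by both systems of conditions and a strict inequality between the two objective values.

For each nonlinear term, introduce a variable $z$ and the functions
$$u=e^z,\qquad w=e^{dz}/d!,\qquad Y=X(e^z).$$
They satisfy
$$u'=u,\qquad w'=d\cdot w,\qquad Y'=u(Y-w).$$
The Taylor degree $d$ appears only as a coefficient, and the right sides have degree at most two.

For an upload term, impose $xu=\xi$. The term is then $\alpha x(Y-1)$, and its derivative in $x$ is $\alpha(Y-1-u(Y-w))$. For a local term, impose $xu=1$. The term is $\alpha u^2$, and its derivative is $-2\alpha u^3$. Feasibility forces $x>0$, so a suitable $z$ always exists.

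All conditions are now polynomial equations or inequalities of bounded degree in $O(1)$ variables and functions. Replace each $p\ge0$ by $p=y^2$ and each $p>0$ by $py^2=1$, with a new variable $y$ each time. Khovanskii's theorem gives $O(1)$ components. Each projects onto an interval, possibly a single point. ∎

## Appendix B: Proof of Lemma 3.3

We subdivide around complex singularities, as in Yomdin's analytic parametrization [21].

Cylindrical decomposition [9] splits $\mathrm{dom}F$ into $\mathrm{poly}(b)$ points and open intervals. On each open interval, $F$ is continuous and satisfies $Q(t,F(t))=0$. Here $Q(t,y)$ is a squarefree integer polynomial of positive degree in $y$, whose degree and bit length are $\mathrm{poly}(b)$. Single grid points are handled by constants. Shrink each remaining interval to the hull of its grid points.

The resultant of $Q$ and $\partial Q/\partial y$ with respect to $y$ is a nonzero polynomial in $t$. Its roots include those of the leading coefficient of $Q$ in $y$. Approximate all its complex roots within $\gamma/2$.

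Bisect a piece of half-length $r$ whenever $2r\ge\gamma$ and an approximate root lies within $10r$ of its center. There are $O(b)$ levels, and each root causes $O(1)$ bisections per level. This leaves $\mathrm{poly}(b)$ pieces. A piece with $2r<\gamma$ contains at most one grid point.

For every other piece, the open disc of radius $9r$ about its center contains no root of the resultant. Thus $F$ extends from the piece to an analytic root of $Q$ on that disc.

On the concentric disc of radius $8r$, every root of the leading coefficient is at distance at least $r\ge\gamma/2$. That coefficient is a nonzero integer polynomial, so its modulus is at least $2^{-\mathrm{poly}(b)}$. The other coefficients have modulus at most $2^{\mathrm{poly}(b)}$. Cauchy's root bound therefore bounds the extension by some $B=2^{\mathrm{poly}(b)}$.

By Cauchy's estimate, the Taylor polynomial of degree $p$ has error at most $B8^{-p}$ on the piece. Now interpolate $F$ at $p+1$ equally spaced points spanning the piece. The $i$-th Lagrange basis polynomial has modulus at most $\binom pi$ there, so the interpolant has error at most $(1+2^p)B8^{-p}$.

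This is below $\gamma/2$ for some $p=\mathrm{poly}(b)$. Computing the values and the coefficients to $\mathrm{poly}(b)$ bits adds an error of at most $\gamma/2$. ∎
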